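# THE BLIND USER CAPACITY OF THE TOEPLITZ-CONSTRAINED DECOMPOSITION IN RANK-$(L,L,1)$ TERMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the decomposition of an $I\times J\times K$ tensor in $R$ rank-$(L,L,1)$ terms whose $J\times L$ factors are Toeplitz. It models the blind separation of $R$ CDMA users under intersymbol interference. For exact data, generic complex parameters and all $I,K,L\ge2$, we show that the largest $R$ for which the decomposition is essentially unique for large $J$ is exactly $IK-1$, and that a closed-form solution attains this value. Without the Toeplitz constraint, uniqueness requires $R\le IK/L$. We also study how large $J$ must be when $R<IK$. Counting parameters gives $J\ge J^*=R(IL+K+L-3)/(IK-R)$. If $L\le I-2$ and $J\ge(L+1)R+2$, we prove that $J\ge J^*+1$ is sufficient for uniqueness. Without these two restrictions, $J\ge(1+o(1))J^*$ is sufficient as $R/(I+K)\to\infty$.

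## I. INTRODUCTION

The Block Component Decomposition in rank-$(L,L,1)$ terms [1], or BCD-$(L,L,1)$, writes a tensor $\mathcal T\in\mathbb C^{I\times J\times K}$ as

$$\mathcal T=\sum_{r=1}^R(\mathbf A_r\cdot\mathbf B_r^T)\circ\mathbf c_r,\tag{1}$$

with $\mathbf A_r=[\mathbf a_{r0}\dots\mathbf a_{r,L-1}]\in\mathbb C^{I\times L}$, $\mathbf B_r\in\mathbb C^{J\times L}$ and $\mathbf c_r\in\mathbb C^K$. In DS-CDMA [2], [3], there are $R$ users, $K$ antennas and $I$ chips per symbol. The channels last $L$ symbol periods and the observed frame lasts $J$ periods. The matrix $\mathbf B_r$ is then Toeplitz, generated by the symbols $s_r[2-L],\dots,s_r[J]$, and the vectorized slices of $\mathcal T$ are

$$\mathbf y_j=\sum_{r=1}^R\sum_{l=0}^{L-1}s_r[j-l]\;\mathbf a_{rl}\otimes\mathbf c_r=\sum_{l=0}^{L-1}\mathbf H_l\,\mathbf s[j-l],\qquad1\le j\le J.\tag{2}$$

We call (2) the T-BCD. Put $\boldsymbol\alpha_r=\mathrm{vec}(\mathbf A_r)$ and $\mathbf h_r=\boldsymbol\alpha_r\otimes\mathbf c_r$. The T-BCD is *essentially unique* if $\mathcal T$ determines the pairs $(\mathbf h_r,s_r)$ up to their order and the scalings $(\lambda_r\mathbf h_r,s_r/\lambda_r)$. *Generic* means outside a proper algebraic subset of the parameters. Throughout, $I,K,L\ge2$, the values of $R$ and $L$ are known, and

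$$M=IK,\qquad m=M-R,\qquad n=IL+K-2.$$

Modulo scalings, the parameters with all $\mathbf h_r\ne\mathbf 0$ form a smooth irreducible variety of dimension $R(J+L-1+n)$. Let $\Psi_J$ denote the map (2) from this variety to $\mathbb C^{MJ}$. If the dimension exceeds $MJ$, every nonempty fiber is infinite. Uniqueness therefore requires

$$R\le IK-1\quad\text{and}\quad J\ge J^*:=\frac{R(n+L-1)}{m}.\tag{3}$$

Nion and De Lathauwer [3] reduced the unconstrained decomposition (1) to Joint Block Diagonalization (JBD) under a rank assumption. They conjectured that this works generically if $LR\le\min(IK,J)$ and $C_I^2C_K^2\ge L^2C_R^2$, where $C_I^2=I(I-1)/2$. This allows about $IK/(\sqrt2L)$ users. In [4], generic uniqueness of (1) was proved for $2L\le I$ and $LR\le\min(J,(I-1)(K-1))$, and $LR\le IK$ was shown to be necessary.

The simulations in [3] show that enforcing the Toeplitz structure improves accuracy. They leave open how many users this structure makes separable, and from how many symbols. The closest later work is [5], which links convolutive tensor models to coupled instantaneous ones and obtains a sufficient uniqueness condition and an algebraic method. To our knowledge, neither the largest $R$ nor the smallest $J$ has been determined.

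We show that the necessary conditions (3) are close to sufficient. For generic parameters and $R\le IK-1$, our contributions are as follows:

- i) the T-BCD is essentially unique and has a closed-form solution once $J$ reaches an explicit bound (Theorem 1);
- ii) if $L\le I-2$ and $J\ge(L+1)R+2$, the threshold $J^*$ for uniqueness is exact to within one symbol (Theorem 2);
- iii) for every $L\ge2$, and also for frames shorter than $LR$, the threshold $J^*$ is asymptotically exact as $R/(I+K)\to\infty$ (Theorem 3).

The blind capacity for long frames is thus $IK-1$ users, whatever the channel length $L\ge2$. For $L=1$ and $I,K\ge3$ it is only $(I-1)(K-1)$ [6]. Intersymbol interference therefore increases the capacity.

The algorithm in i) is assembled from known ideas, credited in Section III. The new point is that its rank conditions hold up to $IK-1$. The main tool for i) and ii) is a link between convolution matrices and queues, which lets us distribute the columns of a matrix over its slices without wasting any equations.

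## II. LINK BETWEEN CONVOLUTION MATRICES AND QUEUES

We first need an independence result for a single slice.

**Lemma 1.** Give each user $r$ a generic vector $\mathbf c_r\in\mathbb C^q$ and at most $p$ generic vectors $\mathbf a\in\mathbb C^p$, with at most $pq$ vectors $\mathbf a$ in total. Then the products $\mathbf a\otimes\mathbf c_r$ are linearly independent.

*Proof.* One example suffices. List the vectors $\mathbf a$ user by user, and set them cyclically equal to the unit vectors $\mathbf e_1,\dots,\mathbf e_p$. Each unit vector is taken at most $q$ times, by different users, whose vectors $\mathbf c_r$ are independent. ■

Now consider a matrix with $J$ row blocks of height $M$, which we call slices. A column has *type* $(r,t)$ and *interval* $\mathcal I\subseteq[t,t+L-1]\cap[1,J]$ if its $j$th block is $\mathbf a_{r,j-t}\otimes\mathbf v$ for $j\in\mathcal I$ and zero otherwise. Here $\mathbf v$ does not depend on the vectors $\mathbf a$. The *ticket* of this column is $tR-r$. We also allow columns that occupy one slice and do not depend on the vectors $\mathbf a$.

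Choose real *cuts* $\xi_1<\dots<\xi_{J-1}$. In the *reduced matrix*, each column keeps only one block. This is the first $j\in\mathcal I$ for which $\xi_j$ exceeds its ticket, or the last $j\in\mathcal I$ if there is none. The exception is a *tie*: if the ticket equals $\xi_j$ and $j,j+1\in\mathcal I$, the column keeps blocks $j$ and $j+1$.

**Lemma 2.** If the reduced matrix generically has full column rank, so does the original matrix.

*Proof.* We use a degeneration in the spirit of the tropical method [7]. Choose weights with

$$\omega(j+1)-\omega(j)=\xi_j-jR,\qquad\nu_r(l+1)-\nu_r(l)=lR+r.$$

Replace $\mathbf a_{rl}$ by $\varepsilon^{\nu_r(l)}\mathbf a_{rl}$ and multiply slice $j$ by $\varepsilon^{\omega(j)}$. In a column of type $(r,t)$, the exponent of $\varepsilon$ changes by $\xi_j-(tR-r)$ from block $j$ to block $j+1$. It is therefore minimal exactly at the blocks that are kept. Divide each column by its lowest power of $\varepsilon$. As $\varepsilon\to0^+$, we obtain the reduced matrix. ■

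Let $\mathbf G_J$ be the $MJ\times R(J+L-1)$ convolution matrix that maps the symbols to $(\mathbf y_1,\dots,\mathbf y_J)$. For $R<M$, define

$$w=\max\left(\left\lceil\frac{R(L-1)}m\right\rceil,\left\lceil\frac{L-1}{I-1}\right\rceil\right).\tag{4}$$

**Lemma 3.** If $R<M$, then $\mathbf G_w$ generically has full column rank.

*Proof.* We may assume $R\ge K$, since increasing $R$ to $K$ does not change $w$. The tickets are the integers from $(1-L)R$ to $wR-1$, each occurring once. Put

$$\xi_j=\min\big((1-L)R+jM,\;jR\big)-\tfrac12,\qquad0\le j\le w.$$

Since $wm\ge R(L-1)$, all tickets lie between $\xi_0$ and $\xi_w$. A ticket between $\xi_{j-1}$ and $\xi_j$ has $j-L+1\le t\le j$, so its column is kept in slice $j$. Each slice thus receives at most $M$ consecutive tickets. At most $\lceil M/R\rceil\le I$ of these belong to one user, and they involve different vectors $\mathbf a_{rl}$. Apply Lemmas 1 and 2. ■

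Suppose that $\mathbf G_w$ has full column rank. Then so does $\mathbf G_J$ for $J\ge w$. The first and last block columns show the same for $\mathbf H_{L-1}$ and $\mathbf H_0$. The inputs $\mathbf s[t]=z^{-t}\mathbf u$ then show that

$$\mathbf H(z)=\textstyle\sum_l\mathbf H_lz^l\ \text{ has full column rank for every }z\in\mathbb C.\tag{5}$$

## III. A CLOSED-FORM SOLUTION FOR UP TO $IK-1$ USERS

Write $\mathbf c\wedge\mathbf x=\mathbf c\otimes\mathbf x-\mathbf x\otimes\mathbf c$. We use the following tool for rank-1 detection.

**Lemma 4.** If $R\le IK$, then generically no two vectors $\mathbf c_r$ are proportional, and

$$\sum_r\boldsymbol\alpha_r\otimes(\mathbf c_r\wedge\mathbf x_r)=\mathbf 0\quad\Longrightarrow\quad\mathbf x_r\in\mathbb C\mathbf c_r\ \text{ for all }r.\tag{6}$$

Under these conditions, every vector $\boldsymbol\alpha\otimes\mathbf c$ in $\mathrm{span}(\mathbf h_1,\dots,\mathbf h_R)$ is a multiple of some $\mathbf h_r$.

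*Proof.* Condition (6) says that a linear map has its largest possible rank $R(K-1)$, so one example suffices. As $L\ge2$, the space $\mathbb C^{IL}$ contains $I$ independent planes. Assign at most $K$ users to each plane. Within a plane, take pairwise independent vectors $\boldsymbol\alpha_k$ and put $\mathbf c_k=\mathbf e_k$. For $k\ne k'$, the coefficient of $\mathbf e_k\wedge\mathbf e_{k'}$ is $[\mathbf x_k]_{k'}\boldsymbol\alpha_k-[\mathbf x_{k'}]_k\boldsymbol\alpha_{k'}$, where absent users are omitted. Its vanishing gives (6).

Next, if $\sum_r\lambda_r\mathbf h_r=\boldsymbol\alpha\otimes\mathbf c\ne\mathbf 0$, apply (6) to $\mathbf x_r=\lambda_r\mathbf c$. It follows that only one $\lambda_r$ is nonzero. ■

Let $\mathbf Y$ be the matrix whose $j$th column stacks $\mathbf y_j,\dots,\mathbf y_{j+w}$, for $1\le j\le J-w$. Then

$$\mathbf Y=\mathbf G_{w+1}\cdot\mathbf S,$$

where $\mathbf S$ is a block Hankel symbol matrix with $R(w+L)$ rows. If $J-w\ge R(w+L)$, then $\mathbf S$ generically has full row rank. Indeed, when $s_r$ is a unit pulse at time $w+1+(r-1)(w+L)$, its rows are distinct unit vectors.

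Assume that $\mathbf S$ has full row rank and that the conclusions of Lemmas 3 and 4 hold. The solution has three steps. The first is the classical subspace method [8], [9]. The second is a linearization of the kind used for PARAFAC in [10], [11].

**Step 1.** Regard $\mathbf h\in\mathbb C^{LM}$ as a sequence of blocks at times $0,\dots,L-1$, extended by zeros. Compute the space $\mathcal E$ of all $\mathbf h$ for which every segment of $w+1$ consecutive blocks lies in $\mathrm{range}(\mathbf Y)=\mathrm{range}(\mathbf G_{w+1})$. We claim that

$$\mathcal E=\mathrm{span}(\mathbf h_1,\dots,\mathbf h_R).$$

Each $\mathbf h_r$ is the response to a pulse, so it lies in $\mathcal E$. Conversely, each segment of a nonzero $\mathbf h\in\mathcal E$ comes from a unique input. The inputs of consecutive segments agree on their overlap because $\mathbf G_w$ is injective. Hence $\mathbf h$ is the response to a single input of finite support. Let $t$ and $t'$ be the first and last times of this support. As $\mathbf H_0$ and $\mathbf H_{L-1}$ are injective, the response is nonzero at times $t$ and $t'+L-1$. Thus $t=t'=0$, which proves the claim.

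**Step 2.** A basis of $\mathcal E$ has the form $\mathbf E=[\mathbf h_1\dots\mathbf h_R]\cdot\mathbf W^{-1}$, with $\mathbf W$ unknown. Solve the linear system

$$\sum_{k=1}^K(\mathbf E\,[\mathbf X]_{:,k})\wedge\mathbf e_k=\mathbf 0,\qquad\mathbf X\in\mathbb C^{R\times K},$$

where $\wedge$ acts on the factor $\mathbb C^K$. By (6), applied to the rows of $\mathbf W^{-1}\mathbf X$, the solutions are $\mathbf W\,\mathrm{diag}(\boldsymbol\lambda)\,\mathbf C^T$, with $\mathbf C=[\mathbf c_1\dots\mathbf c_R]$.

**Step 3.** Take a basis $\mathbf X_1,\dots,\mathbf X_R$ of these solutions. For $\mathbf u\in\mathbb C^K$,

$$\mathbf Z_{\mathbf u}:=[\mathbf X_1\mathbf u\dots\mathbf X_R\mathbf u]=\mathbf W\cdot\mathrm{diag}(\mathbf C^T\mathbf u)\cdot\boldsymbol\Lambda,$$

with $\boldsymbol\Lambda$ nonsingular and independent of $\mathbf u$. For generic $\mathbf u$ and $\mathbf v$, the matrix $\mathbf Z_{\mathbf u}\mathbf Z_{\mathbf v}^{-1}$ has distinct eigenvalues, and its eigenvectors are the columns of $\mathbf W$. This yields the channels $\mathbf h_r$. The symbols follow from (2), since $\mathbf G_J$ is injective.

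**Theorem 1.** If $R\le IK-1$ and $J\ge(R+1)w+LR$, the T-BCD is generically essentially unique, and Steps 1–3 compute it by means of linear systems and one eigenvalue decomposition. If $R\ge IK$, it is not essentially unique for any $J$.

*Proof.* Only uniqueness remains to be shown. Any other T-BCD gives $\mathbf Y=\mathbf G'_{w+1}\mathbf S'$. Since $\mathbf Y$ has rank $R(w+L)$, the matrix $\mathbf G'_{w+1}$ is injective and has the same range as $\mathbf Y$. Its channels $\mathbf h'_r$ are therefore independent elements of $\mathcal E$. By Lemma 4 they are the $\mathbf h_r$, up to order and scaling, and the symbols then agree as well. ■

## IV. UNIQUENESS TO WITHIN ONE SYMBOL

From now on $R<M$. Call $J$ *regular* if the Jacobian of $\Psi_J$ is injective at some point. Equivalently, the fiber of $\Psi_J$ through a generic point is finite. It is known that one spare term often turns finiteness into uniqueness [12]. Here one spare symbol suffices.

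**Lemma 5.** If $J$ is regular, the T-BCD is generically essentially unique for every frame length greater than $J$.

*Proof.* Uniqueness implies regularity, so it suffices to treat length $J+1$. Generically, the first $J$ slices have finitely many decompositions, and these do not depend on $\mathbf s[J+1]$. Take one of them, with channel matrix $\mathbf H'(z)$. It extends to the last slice only if $\mathbf H_0\mathbf s[J+1]$ lies in a fixed translate of $\mathrm{range}(\mathbf H'_0)$. For generic $\mathbf s[J+1]$, this forces $\mathrm{range}(\mathbf H_0)\subseteq\mathrm{range}(\mathbf H_0')$. Since $\mathbf H_0$ has rank $R$, every decomposition of the full frame generically satisfies

$$\mathrm{range}\,\mathbf H'(\zeta)=\mathrm{range}\,\mathbf H(\zeta)\tag{7}$$

at $\zeta=0$.

We next move the point $\zeta$. Let $\mathbf h_r(z)$ be the $r$th column of $\mathbf H(z)$. For a frame of length $N$, define linear functionals on polynomials by $\sigma_r(z^{N-t})=s_r[t]$. The data (2) amount to the linear map

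$$p\ \longmapsto\ \sum_r\sigma_r\big(p(z)\,\mathbf h_r(z)\big),\qquad\deg p<N.\tag{8}$$

Replace $\mathbf h_r(z)$ by $\mathbf h_r(z+\zeta)$, and $\sigma_r$ by $f\mapsto\sigma_r(f(z-\zeta))$. This is an automorphism of the parameter variety, and it transforms (8) by an invertible linear map. It therefore maps fibers to fibers. Hence (7) holds generically, for all decompositions, at any prescribed finite set of points $\zeta$.

Take $(R+1)L$ such points. The minors of order $R+1$ of $[\mathbf H(z)\ \mathbf h_r'(z)]$ have degree at most $(R+1)(L-1)$, so they vanish identically. Thus $\mathbf h'_r(z)=\mathbf H(z)\mathbf u(z)$ with $\mathbf u$ rational. By (5), $\mathbf u$ has no poles. As $\mathbf H_{L-1}$ is injective and $\deg\mathbf h'_r\le L-1$, it is constant. The $\mathbf h'_r$ are independent by (7), so Lemma 4 identifies them with the $\mathbf h_r$. Finally, finite fibers imply that $\mathbf G_J$, and hence $\mathbf G_{J+1}$, is injective. This identifies the symbols. ■

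**Theorem 2.** Let $L\le I-2$ and $R\le IK-1$. Every $J\ge\max(J^*,(L+1)R+1)$ is regular. Consequently, for $J\ge(L+1)R+2$, the T-BCD is generically essentially unique if $J\ge J^*+1$, and it is not essentially unique if $J<J^*$.

*Proof.* The consequence follows from Lemma 5 and (3). For regularity, we let each user send one pulse and apply Lemma 2 to the Jacobian. We will use

$$(L+1)(L-1)\le n\le(L-1)M.\tag{9}$$

The first inequality follows from $L\le I$. The second follows from $(L-1)M-n\ge(I-1)(K-2)$.

*1) The Jacobian.* Put

$$\eta_r=\lceil r\max(n/m,\,L+1)\rceil,\qquad\tau_r=\eta_r-L+1,$$

and let $s_r$ be a unit pulse at time $\tau_r$. Call $[\tau_r,\eta_r]$ the *window* of user $r$, and $[\tau_r-1,\eta_r]$ its *extended window*. The extended windows are disjoint and lie in $[1,J-1]$. Only the bound $\eta_R<J$ needs an argument, and only when $n\ge(L+1)m$. In that case $m\le I+(K-2)/3\le M/2$, so $R\ge m$ and $J\ge J^*\ge Rn/m+1$.

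Fix the scaling by $s_r[\tau_r]=1$. User $r$ contributes the following columns:

- $I$ *channel columns* $\mathbf e_i\otimes\mathbf c_r$ in each slice of its window;
- $K-1$ *antenna columns* of type $(r,\tau_r)$, whose interval is the window and whose vectors $\mathbf v$ span a complement of $\mathbf c_r$;
- one *symbol column* of type $(r,t)$ for each $t\ne\tau_r$, with $\mathbf v=\mathbf c_r$.

Subtract channel columns to erase the part of each symbol column that lies in its own user's window. What remains of its interval is a nonempty interval.

*2) Counting columns.* For $1\le j<J$, we take $\xi_j$ in $[(j+1-L)R-\frac12,\ jR-\frac12]$. The tickets of all columns whose interval contains $j$ and $j+1$ lie strictly inside this range. A column is *served by $j$* if its interval ends at or before $j$, or if its interval contains $j$ and $j+1$ and its ticket is below $\xi_j$.

Tickets are distinct, except that the antenna columns of a user share one. We allow ties only for antenna columns, and then count a chosen number $x$ of them as served, with $0<x<K-1$. Let $D_j$ be the number of columns that end by $j$, and $U_j$ the number that start by $j$. By the choice of $\xi_j$ and $x$, the number $N_j$ of columns served by $j$ can be any integer in $[D_j,U_j]$.

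We have

$$U_j=Rj+R(L-1)+F_j,\qquad D_j=Rj+F_j^+.\tag{10}$$

Outside the extended windows, $F_j=F_j^+$ is $n$ times the number of windows before $j$. For $j=\tau_r-1+v$ with $0\le v\le L$,

$$\begin{aligned}F_j&=(r-1)n+(I-1)v+(K-1)\mathbb 1_{v>0},\\F_j^+&=(r-1)n+(I-1)v+(K-1)\mathbb 1_{v=L}+L-1.\end{aligned}$$

Indeed, before its extended window a user contributes $j+L-1$ to $U_j$ and $j$ to $D_j$. After its window it contributes $n$ more to each. Inside its extended window, exactly $\tau_r+L-2$ of its symbol columns have started, and all of these have ended. The formula for $U_j$ also holds at $j=J$, where it counts all columns.

*3) Serving the queue.* Put $N_0=0$ and $N_j=\min(N_{j-1}+M,\,U_j)$, that is,

$$N_j=\min\Big(jM,\ \min_{1\le i\le j}\big(U_i+(j-i)M\big)\Big).$$

We must show that $N_j\ge D_j$ for $j<J$, and that $N_J=U_J$. The inequality $JM\ge U_J$ is precisely $J\ge J^*$. With $g_j=F_j-jm$ and $g_j^+=F^+_j-jm$, the remaining requirements are

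$$g^+_j\le0,\qquad g_j^+\le g_i+R(L-1)\ \ (i<j),\qquad g_J\le g_i.\tag{11}$$

The last two are immediate for $i>\eta_R$.

Put $\gamma_r=rn-\eta_rm$, with $\gamma_0=0$, and $\beta=n-Lm$. By (9), $\beta+m\le R(L-1)$. On the $r$th extended window:

- $g^+$ is convex in $v$, with end values $\gamma_r-\beta+L-1$ and $\gamma_r$;
- $g$ is concave in $v$, with end values $\gamma_r-\beta$ and $\gamma_r-(L-1)$.

Suppose first that $n\ge(L+1)m$. Then $-m<\gamma_r\le0$ and $\beta\ge n/(L+1)\ge L-1$. Hence $g^+\le0$ and $g\ge-R(L-1)$ on the extended windows. Outside them, with $r$ windows before $j$, we have $g_j=g^+_j=rn-jm\le\gamma_r$. If $r<R$, this value is at least the value of $g$ at the start of the next extended window. Since $J\ge J^*$ means $g_J\le-R(L-1)$, (11) follows.

Suppose next that $n<(L+1)m$. The extended windows tile $[1,\eta_R]$, we have $m>\max(\beta,L-1)$, and $\gamma_r=\gamma_{r-1}+\beta-m$ is decreasing. On the $r$th extended window,

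$$g^+\le\gamma_{r-1},\qquad g\ge\gamma_r-\min\big(m,R(L-1)\big).$$

Beyond $\eta_R$ we have $g=g^+\le\gamma_R-m$. This proves (11), except for its middle inequality when $i$ and $j$ lie in the same extended window. In that case let $k=j-i$. If $k=L$, then $g_j^+-g_i=\beta\le R(L-1)$. If $k<L$, then

$$F_j^+-F_i\le(I-1)k+L-1\le kM+(L-1-k)R=km+R(L-1),$$

as required.

*4) The cuts increase.* If $N_j=U_j$, take $\xi_j=jR-\frac12$, which exceeds $\xi_{j-1}$. Otherwise $N_j-N_{j-1}=M$. Suppose that $\xi_j\le\xi_{j-1}$, and consider the columns served by $j$ but not by $j-1$.

A symbol column with $t=j$ has its ticket above $\xi_{j-1}$. One with $t=j-L+1$ has its ticket below $\xi_j$. One whose interval contains $j-1$, $j$ and $j+1$ cannot be newly served. A newly served symbol column must therefore have been shortened in part 1, so as to end at $j=\tau_r-1$ or start at $j=\eta_r+1$. This concerns at most $2L-2$ columns, and only slices outside all windows. Inside a window, at most $I+K-1$ channel and antenna columns are newly served. Both numbers are less than $M$, a contradiction.

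*5) The reduced matrix.* Slice $j$ now holds $N_j-N_{j-1}\le M$ columns, where tied antenna columns count $x$ in their first slice and $K-1-x$ in their second. The reduced matrix is block diagonal. Its blocks are single slices and tied pairs of slices. Each block may be tested at its own choice of parameters.

The symbol columns in a slice are vectors $\mathbf a_{sl}\otimes\mathbf c_s$ with distinct labels $(s,l)$, so there are at most $L$ per user. Outside the windows, Lemma 1 applies directly.

In the window of user $r$, all labels have $s\ne r$. Put $k=K-1$. Factoring out the channel columns replaces $\mathbf c_s$ by its class $\bar{\mathbf c}_s\in\mathbb C^K/\mathbb C\mathbf c_r\cong\mathbb C^k$. If the slice has no antenna columns, apply Lemma 1 in $\mathbb C^I\otimes\mathbb C^k$. If it has all of them without a tie, factor them out and apply Lemma 1 in $\mathbb C^{I-1}\otimes\mathbb C^k$.

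It remains to treat a tied pair. The antenna columns span the vectors $(\mathbf a\otimes\mathbf v,\ \mathbf a'\otimes\mathbf v)$, $\mathbf v\in\mathbb C^k$, where $\mathbf a$ and $\mathbf a'$ are consecutive columns of $\mathbf A_r$. Let $\mathcal X$ and $\mathcal X'$ be the label sets of the two slices. After adding fictitious users if necessary,

$$|\mathcal X|=Ik-x,\qquad|\mathcal X'|=Ik-(k-x).$$

Any $(I-1)k$ labels involve at least $k$ users. We can therefore choose $\mathcal P\subset\mathcal X$ of size $k-x$ and $\mathcal P'\subset\mathcal X'$ of size $x$, together involving $k$ different users. Set $\mathbf a_{sl}=\mathbf a$ on $\mathcal P$ and $\mathbf a_{sl}=\mathbf a'$ on $\mathcal P'$, and leave the other vectors generic.

The $(I-1)k$ columns labelled by $\mathcal X\setminus\mathcal P$ are independent modulo $\mathbf a\otimes\mathbb C^k$. To see this, extend $\mathcal P'\cap\mathcal X$ to $k$ labels of different users in $\mathcal X\setminus\mathcal P$, and specialize their vectors to $\mathbf a'$. These columns form a basis of $\mathbf a'\otimes\mathbb C^k$. The other $(I-2)k$ columns are independent modulo $\mathrm{span}(\mathbf a,\mathbf a')\otimes\mathbb C^k$ by Lemma 1, since $L\le I-2$. By symmetry, the columns labelled by $\mathcal X'\setminus\mathcal P'$ are generically independent modulo $\mathbf a'\otimes\mathbb C^k$.

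Consider a linear relation among the columns of the pair, with antenna part $\mathbf v$. In the first slice, only labels in $\mathcal P$ can occur, so $\mathbf v$ lies in the span of the corresponding $\bar{\mathbf c}_s$. The second slice gives the same for $\mathcal P'$. These $k$ vectors $\bar{\mathbf c}_s$ are independent. Hence $\mathbf v=\mathbf 0$, and all coefficients vanish. Lemma 2 completes the proof. ■

## V. UNIQUENESS FOR SHORT FRAMES

The threshold $J^*$ can be much smaller than $LR$. For $I=K$ and $R\approx I^2/2$, it is about $(L+1)I$. We treat such frames by means of a link with PARAFAC.

**Lemma 6.** Suppose that the Jacobian of the $IL\times K\times Q$ PARAFAC model $\sum_{r=1}^R\boldsymbol\alpha_r\circ\mathbf c_r\circ\mathbf b_r$ generically has rank $R(n+Q)$. Then $J=Q(L+w)+w$ is regular.

*Proof.* Put $t_q=w+1+(q-1)(L+w)$ for $1\le q\le Q$. Let $s_r[t_q]=[\mathbf b_r]_q$, and let all other symbols be zero. The frame consists of $Q$ bursts $[t_q,t_q+L-1]$, with $w$ silent slices before, between and after them.

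Take a vector in the kernel of the Jacobian of $\Psi_J$. Channel perturbations do not affect the silent slices. By Lemma 3, all symbol perturbations that affect these slices vanish. This leaves only those at the times $t_q$. The equations of the bursts are then the Jacobian equations of the PARAFAC model, whose only solutions are the scalings. ■

The next lemma is a two-family version of the stationarity argument of Blomenhofer and Casarotti [13], which builds on work of Ådlandsvik and Nenashev.

**Lemma 7.** Let a group act irreducibly on $\mathbb C^N$, preserving two irreducible algebraic families of subspaces of dimension at most $D$. Generic members of these families are linearly independent if their dimensions add up to at most $N-2D^2$.

*Proof.* Otherwise some member $T$ meets the sum $S_0$ of the others nontrivially. Obtain $S_t$ by adding $t$ generic members of each family to $S_0$. For some $t<D$, we have $T\cap S_t=T\cap S_{t+1}$.

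Replace one member of $S_t$ by a new generic member of its family. The old and new sums lie in a common generic $S_{t+1}$, so their intersections with $T$ coincide. After replacing all members, we see that some fixed nonzero vector lies in a generic $S_t$. The vectors with this property form an invariant subspace. Hence $S_t=\mathbb C^N$, which contradicts $\dim S_t\le N-2D^2+2tD<N$. ■

**Theorem 3.** There are absolute constants $\delta_0,\kappa>0$ with the following property. If $R\le IK-1$ and $\delta:=(I+K)/R\le\delta_0$, the T-BCD is generically essentially unique for

$$J\ge(1+\kappa\,\delta^{1/3})\,J^*.$$

*Proof.* We have $J^*\ge RL/K\ge L/\delta$. By Lemma 5, it suffices to find a regular $J\le(1+O(\delta^{1/3}))J^*$. Put $p=(LM-R)/m$. Since $R\ge K$, (4) gives $L+w\le p+1$.

*1) The case $p\ge\delta^{-1/3}$.* Put $Q^*=Rn/(LM-R)$, so that $1/\delta\le Q^*\le2(I+K)$ and $pQ^*\le J^*$. Let $Q=\lceil(1+147\delta)Q^*\rceil$. For small $\delta$, we have $Q\le4(I+K)$.

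We verify the hypothesis of Lemma 6 by splitting one factor, as in [14]. Divide $\mathbb C^{IL}$ into coordinate blocks with sizes between $I+K$ and $2(I+K)$, or keep it whole if $IL<I+K$. Each block size $q$ satisfies $IL/q\le n/(I+K)$. Distribute the users so that a block of size $q$ receives at most $Rq/(IL)+1$ of them, and take $\boldsymbol\alpha_r$ generic in its block.

The tangent space of the $r$th rank-1 term splits over the blocks. In its own block it is a tangent space of dimension $q+K+Q-2$. In any other block, of size $q$, it is $\mathbb C^q\otimes\mathbf c_r\otimes\mathbf b_r$. Thus each space $\mathbb C^q\otimes\mathbb C^K\otimes\mathbb C^Q$ contains generic members of two families invariant under $GL_q\times GL_K\times GL_Q$. Their dimensions are at most $D=7(I+K)$ and add up to at most $\frac q{IL}R(n+Q)+D$. By Lemma 7, they are independent if

$$Q(LM-R)\ge Rn+3D^2IL/q.$$

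This holds because the right-hand side is at most $(1+147\delta)Rn$. Lemma 6 now gives a regular

$$J\le(Q+1)(p+1)\le(1+149\delta)(1+\delta^{1/3})J^*.$$

*2) The case $p<\delta^{-1/3}$.* Put $\epsilon=16\delta^{1/3}$ and $J=\lceil(1+\epsilon)J^*\rceil$. For small $\delta$, we have $3L\le J\le2J^*$. Let $n'=n+L-1$. By Theorem 1 with one user, a generic term of (2) has a tangent space of dimension $d=J+n'$.

Homogenize the polynomials in (8) to binary forms. This shows that the family of these tangent spaces is invariant under $GL_I\times GL_K\times SL_2$. The group acts irreducibly on the data space, which is the tensor product of $\mathbb C^I$, $\mathbb C^K$ and the dual of the binary forms of degree $J-1$.

Now $d\le2n'M/m$, $n'\le L(I+K)$ and $M/m\le2p/L$. Therefore

$$2d^2\le16\,\delta p^2Rn'\le\epsilon Rn'\le mJ-Rn'=MJ-Rd.$$

By Lemma 7, $R$ generic tangent spaces are independent, so $J$ is regular. ■

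## VI. APPLICATION TO BLIND CDMA SEPARATION

Consider the system simulated in [3], with $I=8$, $K=4$ and $L=2$. The table lists the largest number of users allowed by each bound, for three frame lengths.

| Bound | $J=100$ | $J=600$ | $J=1100$ |
|---|---|---|---|
| JBD, unconstrained, conjectured [3] | 9 | 9 | 9 |
| Uniqueness, unconstrained [4] | 10 | 10 | 10 |
| Closed form, Theorem 1 | 21 | 30 | 31 |
| Uniqueness, Theorem 2 | 26 | 31 | 31 |
| Necessary condition (3) | 26 | 31 | 31 |

The last two rows agree, so the capacity is determined exactly in all three cases.

The derivation of Theorem 1 uses the symbols only through the rank of $\mathbf S$. For independent equiprobable BPSK symbols, $\mathbf S\mathbf S^H/J$ converges almost surely to the identity. With generic channels, the closed form therefore also separates $IK-1$ BPSK users, with probability tending to one as $J\to\infty$.

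## VII. CONCLUSION

For exact data, generic parameters and a common known channel length $L\ge2$, the Toeplitz-constrained BCD-$(L,L,1)$ separates up to $IK-1$ users from long frames, and no more. A closed-form solution reaches this limit. For $L\le I-2$ and $J\ge(L+1)R+2$, the parameter count decides uniqueness at every frame length except $J=\lceil J^*\rceil$. At that length, we have shown only that there are finitely many solutions. For shorter frames, the parameter count is asymptotically exact when $R\gg I+K$.

Theorems 2 and 3 do not provide an algorithm below the frame length of Theorem 1. Unequal channel lengths are not treated here, nor is the rank conjecture of [3] for the unconstrained decomposition.
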